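# A DICHOTOMY FOR MODEL SELECTION BY THE DANTZIG SELECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Irrepresentable Conditions of the Dantzig selector look quite different from that of the Lasso, and their necessity has been shown only for a fixed number $p$ of predictors. In this paper we compare the two methods for every design and every sample size. For each $q$, either they coincide almost surely whenever one of them has at most $q$ nonzero coefficients, or there is a signed model of size at most $q$ that the Dantzig selector selects with probability zero, whatever the true coefficients and the tuning parameter. Its worst-case probability of correct selection is therefore that of the Lasso or zero. With symmetric errors, one method is uniformly sign consistent if and only if the other is. The dichotomy holds for every polyhedral norm. On a fixed support the comparison is reversed. In particular, when $p$ diverges, however slowly, the Irrepresentable Conditions are not necessary: adding irrelevant predictors can make the Dantzig selector consistent for every model in the original predictors that $\ell_1$ minimization can identify.

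**Key words and phrases:** Accessible models, Dantzig selector, Irrepresentable Conditions, Lasso, sign consistency.

## 1. Introduction

A variable selection method is used because the true model is unknown. One would therefore like to know which models the method can find, and whether some competitor finds them more reliably.

For the Lasso these questions are well understood. Sign consistency is governed by the Irrepresentable Condition of Zhao and Yu (2006), and when it fails the probability of success is at most $1/2$ in any dimension (Wainwright (2009)). Required for all signs on a support, the condition becomes the exact recovery condition of Tropp (2004). Much less is needed for a model merely to be a possible outcome of the Lasso. The accessible models correspond to faces of the convex hull of the signed predictors (Sepehri and Harris (2017); Schneider and Tardivel (2022)), and with a design of full column rank all models are accessible.

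Less is known about the Dantzig selector of Candes and Tao (2007). It obeys error bounds like those of the Lasso (Bickel, Ritov, and Tsybakov (2009)), and both methods recover signs after thresholding under a coherence condition (Lounici (2008)). Sufficient conditions for the two estimators to be equal were given by Meinshausen, Rocha, and Yu (2007), James, Radchenko, and Lv (2009), and Asif and Romberg (2010). The work closest to ours is Gai, Zhu, and Lin (2013). They gave Irrepresentable Conditions under which the Dantzig selector is sign consistent, even for exponentially large $p$, and showed that a weak form is necessary when $p$ is fixed. Their conditions involve an auxiliary set $E$ of predictors that need not be the true support, and they concluded that the two methods differ as regards consistency. This leaves two questions. Does the freedom in $E$ make the Dantzig selector better or worse than the Lasso? Are the conditions still necessary when $p$ diverges?

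In this paper we answer both. Our main result makes no assumption on the design: on models of size at most $q$, the Dantzig selector either is the Lasso or never selects one of these models. Over all sparse models, then, the freedom in $E$ gains nothing. On a fixed support it can gain a great deal. There the Dantzig selector is never much worse than the Lasso, and for diverging $p$ it can be consistent although its Irrepresentable Conditions fail for every $E$. The reason is that the noise itself can determine $E$.

Section 2 states the results. Section 3 works through three examples, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. Irrepresentable Conditions and Selectable Models

The data follow

$$y=\mathbf X\beta+\varepsilon, \tag{2.1}$$

where $\mathbf X=(X^1,\ldots,X^p)$ is a fixed $n\times p$ matrix, not necessarily standardized. For $\lambda>0$, the Dantzig selector $\hat\beta^D$ and the Lasso $\hat\beta^L$ solve, respectively,

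$$\min_b\ \|b\|_1\quad\text{s.t. }\ \|\mathbf X^\tau(y-\mathbf Xb)\|_\infty\le\lambda, \tag{2.2}$$

$$\min_b\ \tfrac12\|y-\mathbf Xb\|_2^2+\lambda\|b\|_1, \tag{2.3}$$

with $\tau$ denoting the transpose. Put $C=\mathbf X^\tau\mathbf X/n$. Index sets used as subscripts give subvectors and submatrices, $\bar T$ is the complement of $T$, and $T^*$ is the support of $\beta$.

A *model* is a vector $s\in\{-1,0,1\}^p$. Its *size* is the cardinality of its support $T$, and its *submodels* are obtained by setting some entries, possibly none, to zero. An estimator *selects* $s$ if all solutions of its optimization problem have sign vector $s$. We write $\hat\beta=_s\beta$ if it selects $\operatorname{sign}(\beta)$. For almost every design the solution of (2.2) is unique (Dicker and Lin (2013)), but we do not assume this.

Call $s$ *irrepresentable* if it satisfies the condition for the Lasso: $C_{T,T}$ is invertible and

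$$\|C_{\bar T,T}C_{T,T}^{-1}s_T\|_\infty<1. \tag{2.4}$$

The zero model counts as irrepresentable. The Weak Irrepresentable Conditions of Gai, Zhu, and Lin (2013), which we call the *Dantzig conditions*, ask for a set $E$ with $|E|=|T|$ such that $C_{T,E}$ is invertible and

$$\|C_{\bar T,E}C_{T,E}^{-1}s_T\|_\infty<1, \tag{2.5}$$

$$\|C_{\bar E,T}C_{E,T}^{-1}\operatorname{sign}(C_{T,E}^{-1}s_T)\|_\infty<1. \tag{2.6}$$

**Condition $(U_q)$.** Every model of size at most $q$ is irrepresentable. Equivalently, $C_{T,T}$ is invertible and $\|C_{T,T}^{-1}C_{T,j}\|_1<1$ whenever $1\le|T|\le q$ and $j\notin T$.

**Definition 1.** A *certificate* of $s$ is a vector $\mu\in\mathbb R^p$ with $(C\mu)_T=s_T$ and $|(C\mu)_j|<1$ for $j\notin T$. It is *sparse* if it has at most $|T|$ nonzero entries.

Either (2.4) or (2.5) supplies a sparse certificate.

A linear program can behave atypically for special data. In the Appendix we define a set $\mathcal H$ of pairs $(y,\lambda)$ that depends only on $\mathbf X$ and is a finite union of hyperplanes $\{h^\tau y=c\lambda\}$ with $h\ne0$. If $\varepsilon$ has a density then, with probability one, $(y,\lambda)\in\mathcal H$ for only finitely many $\lambda$, and for no $\lambda$ in a given countable set. Statements made outside $\mathcal H$ thus cover any fixed $\lambda$, and any data-driven choice from a fixed grid.

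**Proposition 1.** *For every design, the following hold.*

(i) *If the Dantzig selector selects $s$ at some $(y,\lambda)\notin\mathcal H$, then $s$ has a sparse certificate.*

(ii) *All models of size at most $q$ have sparse certificates if and only if $(U_q)$ holds.*

Part (ii) is the central step. Each model may use a different set $E$, anywhere among the $p$ predictors. Yet if (2.5) can be met for all models of size at most $q$, it can be met for all of them with $E=T$.

### 2.1. The dichotomy

**Theorem 1.** *Let $\mathbf X$ be any design and let $1\le q\le p$.*

(i) *If $(U_q)$ holds and $(y,\lambda)\notin\mathcal H$, any solution of (2.2) or (2.3) with at most $q$ nonzero entries is the unique solution of both.*

(ii) *If $(U_q)$ fails, there is a model of size at most $q$ that the Dantzig selector selects at no $(y,\lambda)\notin\mathcal H$.*

For the Lasso, failure of (2.4) makes a model hard to recover, but an identifiable model remains accessible. For the Dantzig selector, some model is missing from the path altogether, except possibly at isolated values of $\lambda$. Example 1 shows that this exception is needed.

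Meinshausen, Rocha, and Yu (2007) proved that the two estimators agree if $M=C^{-1}$ is strictly diagonally dominant, that is, $M_{jj}>\sum_{k\ne j}|M_{jk}|$ for all $j$. Taking $q=p$ gives a strong converse.

**Corollary 1.** *If $C$ is positive definite, the following are equivalent.*

(a) *$C^{-1}$ is strictly diagonally dominant.*

(b) *For all $y$ and $\lambda$, the Lasso is the unique solution of (2.2).*

(c) *For some $\lambda$, each of the $3^p$ models is selected by the Dantzig selector on a set of $y$ of positive Lebesgue measure.*

### 2.2. Sign consistency over all sparse models

For a set $\Theta$ of coefficient vectors, let

$$R^D(\Theta,\lambda)=1-\inf_{\beta\in\Theta}P(\hat\beta^D(\lambda)=_s\beta),$$

and define $R^L$ likewise for the Lasso. For $\beta_*>0$, let $\Theta_q(\beta_*)$ consist of the vectors with at most $q$ nonzero entries, each at least $\beta_*$ in absolute value. The errors are *symmetric* if $\varepsilon$ and $-\varepsilon$ have the same law.

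**Theorem 2.** *Suppose that $\varepsilon$ has a density. Let $\mathbf X$, $q$, $\beta_*$, and $\lambda$ be arbitrary, and put $\Theta=\Theta_q(\beta_*)$.*

(i) *If $(U_q)$ holds, then $P(\hat\beta^D=_s\beta)=P(\hat\beta^L=_s\beta)$ for every $\beta\in\Theta$.*

(ii) *If $(U_q)$ fails, then $R^D(\Theta,\lambda)=1$. For symmetric errors, also $R^L(\Theta,\lambda)\ge1/2$.*

*Hence $R^D\ge R^L$. For symmetric errors, along any sequence of designs and of values of $q$, $\beta_*$, and $\lambda$,*

$$R^D\to0\quad\Longleftrightarrow\quad R^L\to0. \tag{2.7}$$

*All these statements remain true if recovery of the signs is replaced by recovery of $T^*$.*

No eigenvalue, moment, or growth condition is involved. Every result on uniform sign consistency of the Lasso with symmetric errors having a density, positive or negative, therefore transfers to the Dantzig selector with the same $\lambda$.

### 2.3. Sign consistency on a fixed support

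Proposition 1(ii) uses all supports of a given size. When (2.6) is imposed as well, much smaller families of models already force $E=T$.

**Theorem 3.** *Let $\mathcal F$ be either the family of all models with a given nonempty support, or the family of all nonzero submodels of a given model. The Dantzig conditions hold throughout $\mathcal F$ if and only if every member of $\mathcal F$ is irrepresentable. In that case they hold with $E=T$.*

The performance of the two methods can nevertheless differ, and the difference is now in favor of the Dantzig selector. Let $\Theta_T(\beta_*)$ consist of the vectors with support $T\ne\emptyset$ and $\min_{j\in T}|\beta_j|\ge\beta_*$.

**Theorem 4.** *If $\varepsilon$ is symmetric and has a density, then for all $\mathbf X$, $T$, $\beta_*$, and $\lambda$,*

$$R^D(\Theta_T(2\beta_*),\lambda)\le3R^L(\Theta_T(\beta_*),\lambda). \tag{2.8}$$

The next result shows that there is no such inequality in the other direction.

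### 2.4. Sign consistency without the Irrepresentable Conditions when $p\to\infty$

Let $C^0$ be a $p_0\times p_0$ correlation matrix, $p_0\ge2$, with off-diagonal entries in $(-1,1)$. A model is *identifiable* for $C^0$ if $C^0_{T,T}$ is invertible and the model has a certificate for $C^0$, sparse or not. This is the condition for unique noiseless recovery by $\ell_1$ minimization (Fuchs (2004); Tardivel and Bogdan (2022)). Without it the model cannot be selected, whatever predictors are added. If $C^0$ is positive definite, all models are identifiable.

**Theorem 5.** *For every such $C^0$ there are a constant $\kappa>0$ and, for all large $p$, $p\times p$ correlation matrices $\Sigma_p$ with leading block $C^0$, with the following property. Suppose that $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and that*

$$p=p_n\to\infty,\qquad \max_{j,k}|C_{jk}-(\Sigma_p)_{jk}|\to0,\qquad \lambda=\kappa\sigma\sqrt{2n\log p}. \tag{2.9}$$

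(i) *$P(\hat\beta^D=_s\beta)\to1$ uniformly over all $\beta$ supported on $\{1,\ldots,p_0\}$ such that $\operatorname{sign}(\beta)$ is identifiable for $C^0$ and $\min_{j\in T^*}|\beta_j|\ge2\lambda/n$.*

(ii) *For large $n$, if the sign vector of such a $\beta$ has no sparse certificate for the leading $p_0\times p_0$ block of $C$, then its Dantzig conditions for $C$ fail for every $E$.*

The requirement on $C$ can be met with $C=\Sigma_p$ when $p<n$. It is also met, in probability, by independent $N(0,\Sigma_p)$ rows when $\log p=o(n)$. Thus $p$ may grow arbitrarily slowly, or as fast as $\exp(n^c)$ with $c<1$.

Suppose that $C^0$ is positive definite, that its inverse is not strictly diagonally dominant, and that $C=\Sigma_p$. Then some model has no sparse certificate for $C^0$. With the original predictors, the Dantzig selector selects this model with probability zero. With the irrelevant predictors added, it does so with probability tending to one, although the Dantzig conditions still fail. The Lasso succeeds with probability at most $1/2$ on both designs. In particular, the necessity theorem of Gai, Zhu, and Lin (2013) does not extend to diverging $p$.

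### 2.5. Polyhedral norms

Replace $\|\cdot\|_1$ in (2.2) and (2.3) by a norm $J$ whose unit ball is a polytope, and replace $\|\cdot\|_\infty$ by the dual norm. This gives the generalized Dantzig selector (Chatterjee, Chen, and Banerjee (2014)) and its penalized counterpart. An example is the ordered Dantzig selector, paired with SLOPE (Lee, Brzyski, and Bogdan (2016)).

A model is now a proper face $F$ of the unit ball, possibly empty. Let $K_F$ be the cone and $L_F$ the linear space generated by $F$, with $K_\emptyset=L_\emptyset=\{0\}$. The size of $F$ is $d(F)=\dim L_F$. A vector has model $F$ if it lies in the relative interior of $K_F$.

A certificate of $F$ is a vector $\mu$ such that $a^\tau C\mu=1$ for the vertices $a$ of $F$, and $a^\tau C\mu<1$ for all other vertices of the ball. It is sparse if its own model has size at most $d(F)$. The model $F$ is irrepresentable if $C$ is positive definite on $L_F$ and $F$ has a certificate in $L_F$. For $J=\|\cdot\|_1$ these are the earlier definitions.

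**Theorem 6.** *Proposition 1 and Theorem 1 hold for every polyhedral norm $J$, with $\mathcal H$ depending also on $J$, and with the number of nonzero entries of a vector replaced by the size of its model.*

For $C=I$, condition $(U_p)$ says that the unit ball is perfectly centered. Part (i) of the dichotomy is then related to the description by Fukuda and Weibel (2007) of the faces of the sum of such a polytope and its polar.

## 3. Examples

**Example 1.** Let $x_1,x_2,e$ be independent standard normal variables, let $x_3=(2x_1+2x_2+e)/3$, and let $C$ be the covariance matrix of $(x_1,x_2,x_3)$. This design appears in Zhao and Yu (2006). Gai, Zhu, and Lin (2013) used it, with further independent predictors, to illustrate inconsistency at $\beta=(2,3,0)^\tau$.

The vectors $\mu$ with at most two nonzero entries and $(C\mu)_1=(C\mu)_2=1$ are $(1,1,0)^\tau$ and $(0,0,3/2)^\tau$. They give $(C\mu)_3=4/3$ and $3/2$. Hence $s=(1,1,0)^\tau$ has no sparse certificate, for this $C$ or for any matrix close to it. The Dantzig selector selects $s$ with probability zero, while the Lasso selects it with positive probability under normal errors.

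This can also be seen directly. For every $c\in[-1,1]$, the vector $C^{-1}(1,1,c)^\tau=(9-6c,\,9-6c,\,9c-12)^\tau$ has signs $(+,+,-)$. Starting from the least squares estimator, we therefore have

$$\hat\beta^D=\hat\beta^{LS}-\frac\lambda n\,C^{-1}(1,1,-1)^\tau=\hat\beta^{LS}-\frac\lambda n\,(15,15,-21)^\tau$$

as long as the first two entries are positive. The third entry can cross zero at one value of $\lambda$, but it does not stay there.

**Example 2.** Keep $x_1,x_2,x_3$, and add two groups of about $p/2$ irrelevant predictors each:

$$x_j=\frac{x_1-e+h_j+\sqrt{22}\,f}{5}\qquad\text{and}\qquad x_j=\frac{x_2-e+h_j-\sqrt{22}\,f}{5}.$$

Here $f$ and the $h_j$ are further independent standard normal variables. Draw $n$ independent rows, with $p\to\infty$ and $\log p=o(n)$. Take normal errors, $\beta=(2,3,0,\ldots,0)^\tau$, and $\lambda=\kappa\sigma\sqrt{2n\log p}$ with $1/5<\kappa<4/17$.

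Steps 2–5 of the proof of Theorem 5 apply as follows. Write $b=\beta-\lambda v/n$ with $v$ supported on $\{1,2\}$. The largest noise term in each group uses up a fraction $1/(5\kappa)$ of the allowance $\lambda$. In the limit the groups impose $|v_1|,|v_2|\le5-1/\kappa<3/4$, so the constraint for $x_3$ is inactive. The dual vector puts mass tending to $5$ on each group, and the factor $f$ cancels. Up to $o(1)$, $|(C\mu)_j|$ is $2/3$ for $j=3$ and at most $4/5$ for $j>3$.

Thus the model that was never selected in Example 1 is now selected with probability tending to one. Both (2.4) and the Dantzig conditions still fail, with probability tending to one.

**Example 3.** Let $\mathbf X$ have independent $N(0,1)$ entries, with $p>n$ and $\log p=o(\sqrt n)$, and let $q=\lceil2\sqrt n\,\rceil$. With probability tending to one, all models of size at most $q$ are identifiable (Candes and Tao (2005)), and hence accessible to the Lasso.

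Fix $T$ with $|T|=q$, and $j\notin T$. Given $\mathbf X_T$, the vector $C_{T,T}^{-1}C_{T,j}$ is $N(0,C_{T,T}^{-1}/n)$. Since $C_{T,T}-I$ tends to zero in operator norm, the $\ell_1$ norm of this vector tends to $2\sqrt{2/\pi}>1$ in probability. So $(U_q)$ fails with probability tending to one. Even on these nearly orthogonal designs, the Dantzig selector misses a model of size at most $q$.

## 4. Concluding Remarks

The comparison of the two methods depends on the class of true models. Over all sparse models, the Dantzig selector can be consistent only by being the Lasso. On a fixed support it does at least as well as the Lasso, up to the constants in (2.8), and for diverging $p$ it can do much better.

The results have three limits. Theorem 1 does not cover a rule that tunes $\lambda$ exactly to one of the finitely many exceptional values. The model that is missed depends on the design, so Theorem 2 does not address a random design drawn after $\beta$ has been fixed. The added predictors in Theorem 5 are constructed for the purpose, and we do not claim that arbitrary irrelevant predictors help.

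Gai, Zhu, and Lin (2013) asked for an adaptive Dantzig selector when their conditions fail. Giving the constraints in (2.2) unequal fixed widths cannot achieve this for all sparse models, since the proof of Proposition 1(i) is unchanged. Whether Theorem 2 has an analogue when a few selection errors are tolerated remains open.

## Appendix: Proofs

Put $\ell=\lambda/n$ and $z=\mathbf X^\tau y/n$. We prove Proposition 1 and Theorem 1 in the setting of Section 2.5, which also proves Theorem 6. The letter $a$ always denotes a vertex of the unit ball.

We use three elementary facts about faces. First, a vector has model $F$ exactly when it is a combination of all vertices of $F$ with positive coefficients, and its norm is then the sum of the coefficients. Second, there is a linear functional $J_F$ on $L_F$ that agrees with $J$ on $K_F$. Third, if $F\subseteq G$ and $d(G)\le d(F)$, then $F=G$.

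A vector $b$ is feasible for the Dantzig selector when

$$a^\tau(z-Cb)\le\ell\quad\text{for all }a. \tag{A.1}$$

A vector with model $F$ solves the penalized problem exactly when (A.1) holds with equality for all $a\in F$. If $\mu$ is a certificate of $F$ and $b'$ is feasible, then

$$J(b')\ \ge\ \mu^\tau Cb'\ \ge\ \mu^\tau z-\ell J(\mu), \tag{A.2}$$

and the first inequality is an equality exactly when $b'\in K_F$.

When $C$ is positive definite on $L_F$, let $u^F$ be the unique vector in $L_F$ with $a^\tau Cu^F=1$ for all $a\in F$, and put

$$Q(F)=(u^F)^\tau Cu^F=J_F(u^F).$$

Then $F$ is irrepresentable exactly when $u^F$ is a certificate of $F$. For any certificate $\mu$ of $F$ we have $(u^F)^\tau C\mu=Q(F)$. Expanding $(\mu-u^F)^\tau C(\mu-u^F)\ge0$ gives

$$Q(F)\le\mu^\tau C\mu. \tag{A.3}$$

For the $\ell_1$ norm we write $u^s$ and $Q(s)$, so that $u^s_T=C_{T,T}^{-1}s_T$ and $u^s_{\bar T}=0$.

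For each pair of models with $\dim(\mathbf XL_G)>d(F)$, choose $g\in L_G$ such that $\mathbf Xg$ is nonzero and orthogonal to $\mathbf XL_F$. Let $\mathcal H$ be the union, over these pairs, of the hyperplanes $\{(y,\lambda):(\mathbf Xg)^\tau y=\lambda J_G(g)\}$.

**Lemma A.1.** *Let $(y,\lambda)\notin\mathcal H$, and let $b$ be a Dantzig solution with model $F$. There is a vector $\mu$, with model $G$, such that $d(G)\le d(F)$ and*

$$a^\tau C\mu\le1\ \text{ for all }a,\qquad a^\tau C\mu=1\ \text{ for }a\in F,\qquad a^\tau(z-Cb)=\ell\ \text{ for }a\in G.$$

*If all Dantzig solutions have model $F$, then $\mu$ can be taken to be a certificate of $F$.*

**Proof.** The Dantzig selector is the linear program that minimizes $\sum_ac_a$ over $c\ge0$, subject to (A.1) for the vector $\sum_ac_aa$. It is feasible, since a least squares solution satisfies (A.1). Let $m_a\ge0$ be optimal dual variables, and put $\mu=\sum_am_aa$. Dual feasibility says that $a^\tau C\mu\le1$ for all $a$. Some optimal $c$ is positive at all vertices of $F$, so equality holds there by complementary slackness.

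If all solutions have model $F$, every optimal $c$ vanishes outside $F$. A solvable linear program has an optimal primal-dual pair in which each primal variable is positive or has a slack dual constraint (Goldman and Tucker (1956)). With the dual variables of that pair, $\mu$ is a certificate of $F$.

The vertices with equality in (A.1) at $b$ are those of a proper face $G_0$, and $\mu\in K_{G_0}$ by complementary slackness. For every $g\in L_{G_0}$,

$$(\mathbf Xg)^\tau(y-\mathbf Xb)=\lambda J_{G_0}(g).$$

Since $b\in L_F$ and $(y,\lambda)\notin\mathcal H$, this forces $\dim(\mathbf XL_{G_0})\le d(F)$.

Replace $\mu$ by a vector of $K_{G_0}$ with the same image under $\mathbf X$ whose model $G\subseteq G_0$ has the least size. This leaves $C\mu$ unchanged. The map $\mathbf X$ is injective on $L_G$, since otherwise we could move along a null direction to the boundary of the pointed cone $K_G$. Hence $d(G)\le\dim(\mathbf XL_{G_0})\le d(F)$. ∎

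**Lemma A.2.** *Suppose that $C$ is positive definite on $L_G$ and that all proper faces of $G$ are irrepresentable.*

(i) *$u^G$ has model $G$. In particular, $J(u^G)=Q(G)$.*

(ii) *If $\mu\in K_G$ and $a^\tau C\mu\le1$ for all $a\in G$, then $\mu$ is a convex combination of the vectors $u^{G'}$, where $G'$ ranges over the faces of $G$, including $\emptyset$ and $G$.*

**Proof.** Both claims are trivial for $G=\emptyset$. Otherwise, let $G'$ be a facet of $G$, the empty face if $G$ is a vertex, and put $h=u^G-u^{G'}$. The functional $b\mapsto b^\tau Ch$ vanishes on $L_{G'}$. It is positive at the other vertices of $G$, because $u^{G'}$ is a certificate of $G'$. So it defines the facet $K_{G'}$ of $K_G$, and $h\ne0$. Its value at $u^G=h+u^{G'}$ is $h^\tau Ch>0$. As this holds for every facet, (i) follows.

For (ii) we use induction on $d(G)$. Let $\alpha\ge0$ be the largest number for which $\mu'=\mu-\alpha u^G$ lies in $K_G$. Then $\mu'\in K_{G'}$ for a proper face $G'$ of $G$, and $a^\tau C\mu'\le1-\alpha$ for $a\in G$. If $\alpha<1$, apply the induction hypothesis to $\mu'/(1-\alpha)$. If $\alpha\ge1$, then $\mu'^\tau C\mu'\le(1-\alpha)J(\mu')\le0$. So $\mu'=0$, which forces $\alpha=1$ and $\mu=u^G$. ∎

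**Proof of Proposition 1.** Part (i) is contained in Lemma A.1. In part (ii), $(U_q)$ gives the sparse certificates $u^F$, by Lemma A.2(i).

Suppose now that $(U_q)$ fails. Call a model *bad* if it is not irrepresentable, and let $k$ be the least size of a bad model, so that $1\le k\le q$. We find a model of size $k$ with no sparse certificate.

First suppose that $C$ is not positive definite on $L_F$ for some $F$ of size $k$. Let $F'$ be a facet of $F$. If $F$ had a certificate $\mu$, the functional $b\mapsto b^\tau C(\mu-u^{F'})$ would be nonzero on $L_F$, with kernel $L_{F'}$. Every null vector of $C$ in $L_F$ would then lie in $L_{F'}$, where $C$ is positive definite. Hence $F$ has no certificate.

In the remaining case, $Q$ is defined for all models of size $k$. Among the bad models of size $k$, choose $F$ to maximize $Q(F)$. Suppose that $F$ has a certificate $\mu$ whose model $G$ has size at most $k$.

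If $F\subseteq G$, then $F=G$ and $\mu\in L_F$, so $F$ is not bad. Hence there is a vertex $a\in F\setminus G$, and $a^\tau C\mu=1$. By Lemma A.2(ii), $a^\tau Cu^{G'}\ge1$ for some face $G'$ of $G$. This face is bad. By the choice of $k$, we have $G'=G$, so $G$ is a bad model of size $k$.

Since $G\ne F$ and the two have equal size, $G$ has a vertex $a'$ outside $F$, and $a'^\tau C\mu<1$. Writing $\mu$ as a positive combination of all vertices of $G$ shows that $\mu^\tau C\mu<J(\mu)$. With (A.3) and Lemma A.2(i),

$$Q(F)\le\mu^\tau C\mu<J(\mu)=(u^G)^\tau C\mu\le J(u^G)=Q(G).$$

This contradicts the choice of $F$. ∎

**Proof of Theorems 1 and 6.** Part (ii) follows from Proposition 1. For part (i), assume $(U_q)$.

Let $b$ be a penalized solution with model $F$, where $d(F)\le q$. We use the duality argument of James, Radchenko, and Lv (2009). By Lemma A.2(i), the certificate $u^F$ has model $F$. So both inequalities in (A.2), with $\mu=u^F$, are equalities at $b$, and $b$ is a Dantzig solution.

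Any other Dantzig solution $b'$ also gives equalities. Hence $b'\in K_F$ and $a^\tau(z-Cb')=\ell$ for all $a\in F$. Then $b-b'\in L_F$ and $(b-b')^\tau C(b-b')=0$, so $b'=b$. All penalized solutions are feasible and have the same norm, so they too equal $b$. This direction holds for all $(y,\lambda)$.

Conversely, let $(y,\lambda)\notin\mathcal H$, and let $b$ be a Dantzig solution with model $F$, where $d(F)\le q$. Take $\mu$ and $G$ from Lemma A.1. All faces of $G$ are irrepresentable, so Lemma A.2(ii) gives $a^\tau C\mu<1$ for every $a\notin G$. Thus $F\subseteq G$, and (A.1) holds with equality on $F$. So $b$ is a penalized solution, and the first direction applies. ∎

From here on, $J=\|\cdot\|_1$.

**Proof of Corollary 1.** The entries of $C_{T,T}^{-1}C_{T,j}$ are $-M_{jk}/M_{jj}$, where $M$ is the inverse of the principal submatrix of $C$ on $T\cup\{j\}$. So $(U_p)$ says that all these inverses are strictly diagonally dominant. They are Schur complements of $C^{-1}$, and Schur complements inherit strict diagonal dominance. Hence (a) is equivalent to $(U_p)$.

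The first direction of the preceding proof now gives (a)$\Rightarrow$(b), and Theorem 1(ii) gives (c)$\Rightarrow$(a). Finally, the Lasso selects $s$ whenever $z=Cb+\ell g$ with $\operatorname{sign}(b)=s$, $g_T=s_T$, and $\|g_{\bar T}\|_\infty<1$. These $z$ form a nonempty open set, and $y\mapsto z$ is onto. So (b)$\Rightarrow$(c). ∎

When $C_{T,T}$ is invertible, define

$$\xi_T=C_{T,T}^{-1}\mathbf X_T^\tau\varepsilon/n,\qquad\xi_{\bar T}=0,\qquad\zeta=\mathbf X^\tau\varepsilon/n-C\xi.$$

The next lemma is essentially in Zhao and Yu (2006) and Wainwright (2009). We prove it to cover the boundary cases.

**Lemma A.3.** *Let $\beta$ have sign vector $s$ and support $T\ne\emptyset$.*

(i) *If all solutions of (2.2), or all solutions of (2.3), have support $T$, then $C_{T,T}$ is invertible.*

(ii) *If $\hat\beta^L=_s\beta$, then $\hat\beta^L=\beta+\xi-\ell u^s$ and $\|\zeta+\ell Cu^s\|_\infty\le\ell$.*

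(iii) *If $\varepsilon$ is symmetric with a density and $s$ is not irrepresentable, then $P(\hat\beta^L=_s\beta)\le1/2$.*

**Proof.** If $\mathbf X_T$ has a nonzero null vector, move a solution along it, in a direction that does not increase the norm, until an entry vanishes. This proves (i). Part (ii) restates the optimality conditions.

For (iii), we may assume that $C_{T,T}$ is invertible and, changing the sign of $X^j$ if needed, that $(Cu^s)_j\ge1$ for some $j\notin T$. By (ii), success requires $\zeta_j\le0$. If $X^j$ is not in the column space of $\mathbf X_T$, this has probability $1/2$. If $X^j=\mathbf X_Tc$, then $\zeta_j=0$, and success requires $c^\tau s_T=1$. But then adding a small $\alpha>0$ to the $j$th entry of the solution, and subtracting $\alpha c$ on $T$, gives another solution. So success is impossible. ∎

**Proof of Theorem 2.** Since $P((y,\lambda)\in\mathcal H)=0$, part (i) follows from Theorem 1(i), for signs and for supports. For (ii), take $\beta\in\Theta$ whose sign vector is the model in Theorem 1(ii). That model is not irrepresentable, so Lemma A.3(iii) applies to it as well. If $R^D\to0$ or $R^L\to0$, then $(U_q)$ holds eventually by (ii), and the two risks are then equal. This gives (2.7).

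It remains to prove (ii) for supports. If $C_{T^*,T^*}$ is singular, use Lemma A.3(i). Otherwise, both estimators are feasible in (2.2), so any solution $b$ with support $T^*$ satisfies

$$\|C_{T^*,T^*}(b-\beta)_{T^*}\|_\infty\le\ell+\|\mathbf X^\tau\varepsilon\|_\infty/n.$$

Multiply $\beta$ by a constant tending to infinity. The probability of recovering the support but not the signs then tends to zero, and the bounds for signs carry over. ∎

**Proof of Theorem 3.** Suppose that all members of $\mathcal F$ are irrepresentable, and take $E=T$. Then (2.5) is (2.4). For the first family, (2.6) holds because $\operatorname{sign}(u^s_T)$ is a convex combination of vectors in $\{-1,1\}^T$. For the second, it holds because $\operatorname{sign}(u^s)=s$ by Lemma A.2(i).

Conversely, suppose that the Dantzig conditions hold on $\mathcal F$ and that some $s\in\mathcal F$ is bad. Invertibility of $C_{T,E}$ implies that of $C_{T,T}$. Put $\mu_E=C_{T,E}^{-1}s_T$ and $v_T=C_{E,T}^{-1}\operatorname{sign}(\mu_E)$, with zeros elsewhere. Then $\mu$ is a certificate of $s$, and

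$$\|Cv\|_\infty\le1,\qquad s^\tau v=\mu^\tau Cv=\|\mu\|_1. \tag{A.4}$$

As $s$ is bad, $\mu$ has a nonzero entry outside $T$. Hence

$$\mu^\tau C\nu<\|\mu\|_1\quad\text{for every certificate }\nu\text{ of a model with support }T. \tag{A.5}$$

For the first family, choose the bad $s$ with the largest $Q(s)$. By (A.3)–(A.5),

$$Q(s)\le\mu^\tau C\mu<\|\mu\|_1=s^\tau v=(u^s)^\tau Cv\le\|u^s\|_1. \tag{A.6}$$

Take $t\in\mathcal F$ with $t^\tau u^s=\|u^s\|_1$. Then $\|u^s\|_1=(u^t)^\tau Cu^s\le\sqrt{Q(t)Q(s)}$. So $Q(t)>Q(s)$, and $t$ is irrepresentable. Now (A.5) gives

$$\|u^s\|_1=(u^t)^\tau Cu^s=s^\tau u^t=\mu^\tau Cu^t<\|\mu\|_1,$$

contrary to (A.6).

For the second family, choose a bad $s$ of least size. Let $\mathcal P$ be the compact set of vectors $w$ supported on $T$ with $\|Cw\|_\infty\le1$. Let $v'$ maximize $s^\tau w$ over those $w\in\mathcal P$ with $s_jw_j\ge0$ for all $j$. We claim that $\operatorname{sign}(v')=s$.

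If not, Lemma A.2(ii) gives $s^\tau v'\le s^\tau u^t=Q(t)$ for some submodel $t\ne s$. For small $\alpha>0$, the vector $(1-\alpha)u^t+\alpha u^s$ lies in $\mathcal P$, and it has sign $s$ by Lemma A.2(i). Its objective value exceeds $Q(t)$, because

$$Q(s)-Q(t)=(u^s-u^t)^\tau C(u^s-u^t)>0.$$

This contradiction proves the claim.

The sign constraints are therefore inactive, and $v'$ maximizes $s^\tau w$ over all of $\mathcal P$. By (A.4), $\|v'\|_1=s^\tau v'\ge\|\mu\|_1$. Using (A.5),

$$0\le(\mu-v')^\tau C(\mu-v')<\|\mu\|_1+\|v'\|_1-2s^\tau v'\le0,$$

which is impossible. ∎

**Proof of Theorem 4.** Let $r=R^L(\Theta_T(\beta_*),\lambda)$. We may assume that $r<1/3$. By Lemma A.3, applied to $\beta=\beta_*s$, each model $s$ with support $T$ is irrepresentable, and each of the events

$$A_s=\{\|\zeta+\ell Cu^s\|_\infty\le\ell\},\qquad B_s=\{\beta_*+s_i\xi_i-\ell s_iu_i^s>0\text{ for all }i\in T\}$$

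has probability at least $1-r$.

Write $M=C_{T,T}^{-1}$. Since $\xi_i$ is symmetric and $P(B_s)>1/2$, we have $\ell s_iu^s_i<\beta_*$ for all $s$ and $i$. Matching $s$ to the signs of the $i$th row of $M$ gives

$$\ell\sum_k|M_{ik}|<\beta_*,\qquad i\in T. \tag{A.7}$$

Let $s^*$ maximize $Q$ among the models with support $T$. Flipping its $i$th sign changes $Q$ by $4M_{ii}-4s_i^*u_i^{s^*}$, so $s_i^*u_i^{s^*}>0$. Hence $\|\xi\|_\infty<\beta_*$ on $B_{s^*}\cap B_{-s^*}$.

Now let $\beta\in\Theta_T(2\beta_*)$ have sign vector $s$, and take a model $t$ with support $T$ and $t^\tau u^s=\|u^s\|_1$. We work on $A_t\cap B_{s^*}\cap B_{-s^*}$, which has probability at least $1-3r$.

Every feasible vector supported on $T$ equals $\beta_T+\xi_T-\ell Mc$ on $T$, for some $c$ with $\|c\|_\infty\le1$. By (A.7), it has sign vector $s$. The vector $b=\beta+\xi-\ell u^t$ is feasible, by $A_t$, and $(z-Cb)_T=\ell t_T$. So $b$ gives equality throughout (A.2) with $\mu=u^s$. Every Dantzig solution must do the same. It is therefore supported on $T$ and has sign vector $s$. ∎

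**Proof of Theorem 5.**

*Step 1: construction.* Write $C^0$ as the Gram matrix of unit vectors $x_1,\ldots,x_{p_0}$ spanning a Euclidean space $V$, and put $x(v)=\sum_{j\le p_0}v_jx_j$. Let $\mathcal S$ contain one model from each pair $\pm s$ of nonzero identifiable models, with the positive one chosen for size one. All models of size one are identifiable. So is some model of size two, given by any edge of the convex hull of the $\pm x_j$.

For $s\in\mathcal S$, with support $T_s$ and size $k_s$, choose $w_s\in V$ such that

$$\langle w_s,x_j\rangle=s_j\ \ (j\in T_s),\qquad|\langle w_s,x_j\rangle|\le1-\eta\ \ (j\notin T_s).$$

Here $\eta\in(0,1]$ does not depend on $s$, and we take $w_s=x_i$ if $T_s=\{i\}$. Put

$$\rho_s=1+(k_s-1)\eta/p_0^2,\qquad v^s=\rho_s\,s/k_s.$$

Then $\langle w_s,x(v^s)\rangle=\rho_s$, and $|\langle w_s,x(v^t)\rangle|<\rho_s$ for every other $t\in\mathcal S$. Indeed, if $t$ is a proper submodel of $s$ or of $-s$, the left side is $\rho_t<\rho_s$. Otherwise it is at most $(1+\eta/p_0)(1-\eta/p_0)<1$.

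For $i\in T_s$, let $d_{s,i}$ be the vector in the span of $\{x_j:j\in T_s\}$ such that

$$\langle d_{s,i},x(v)\rangle=s_iv_i-s^\tau v/k_s\quad\text{for all }v\text{ supported on }T_s.$$

Put $U_{s,i}=w_s+\delta d_{s,i}$. For a small fixed $\delta>0$, the following hold.

(a) The average of $U_{s,i}$ over $i\in T_s$ is $w_s$.

(b) The $k_s$ functionals $v\mapsto\langle U_{s,i},x(v)\rangle$ are linearly independent on $\mathbb R^{T_s}$.

(c) $\langle U_{s,i},x(v^s)\rangle=\rho_s$, and $|\langle U_{s,i},x(v^t)\rangle|<\rho_s$ for $t\in\mathcal S\setminus\{s\}$.

For (b), if all the functionals vanish at $v$, averaging gives $s^\tau v=0$, and then each $v_i$ is zero.

Choose $B>1$ larger than every $\|U_{s,i}\|$, and larger than $\|x(v)\|$ whenever $v$ is supported on some $T_s$ and $\|(C^0v)_{T_s}\|_\infty\le1$. Fix $0<\theta\le1/(4B^2)$.

To each pair $g=(s,i)$ we attach a group of predictors, and we write $\rho_g=\rho_s$. If $k_s=1$, the group is the original predictor $x_i=U_g$, and we set $\theta_g=1$. If $k_s\ge2$, we set $\theta_g=\theta$, and the group consists of $p_g$ new unit vectors

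$$x_j=\theta U_g+\sqrt{1-\theta^2B^2}\,f_g+\theta b_gh_j,\qquad b_g=\sqrt{B^2-\|U_g\|^2}. \tag{A.8}$$

The $f_{s,i}$ are unit vectors in a plane orthogonal to $V$, with $\sum_{i\in T_s}f_{s,i}=0$. The $h_j$ are orthonormal, and orthogonal to $V$ and to that plane.

For the new groups define $\gamma_g=\kappa^2(1-\theta\rho_g)^2/(\theta b_g)^2>0$, with $\kappa$ chosen so that $\max_g\gamma_g=1$. Choose their sizes so that $\sum_gp_g=p-p_0$ and $\log p_g/\log p\to\gamma_g$. Let $\Sigma_p$ be the Gram matrix of all $p$ vectors.

*Step 2: the noise.* Put $\omega=\mathbf X^\tau\varepsilon/\lambda$. We claim that, for each group and each choice of sign,

$$\max_{j\in g}(\pm\omega_j)\to1-\theta_g\rho_g\quad\text{in probability}. \tag{A.9}$$

For an original predictor, $\omega_j\to0$ and $\theta_g\rho_g=1$.

In a new group, the centered normal variables $W_j=(X^j)^\tau\varepsilon/(\sigma\sqrt n)$ have bounded variances and satisfy $E(W_j-W_k)^2=2\theta^2b_g^2+o(1)$, uniformly in $j\ne k$. The Sudakov–Fernique inequality states that, for centered normal vectors, larger variances of all increments give a larger expected maximum. Comparing with independent variables from above and from below, we get

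$$E\max_{j\in g}(\pm W_j)=(\theta b_g+o(1))\sqrt{2\log p_g}.$$

By Gaussian concentration, the maximum differs from its mean by $O_p(1)$; see Vershynin (2018) for both results. Dividing by $\kappa\sqrt{2\log p}$ gives (A.9).

We work from now on in an event of probability tending to one on which the errors in (A.9) are bounded by a deterministic null sequence. On this event $\|\omega\|_\infty<1$ for large $n$, which settles the case $\beta=0$. By symmetry, it remains to treat $\operatorname{sign}(\beta)=s\in\mathcal S$. Write $T=T_s$ and $k=k_s$.

*Step 3: the restricted program.* For $v$ supported on $T$, the vector $\beta-\ell v$ is feasible exactly when $\|\omega+Cv\|_\infty\le1$. Let $\mathcal P_n$ be the set of such $v$. These sets are uniformly bounded for large $n$, because $C_{T,T}\to C^0_{T,T}$. By (2.9), (A.8), and (A.9), uniformly for bounded $v$,

$$\max_{j\in g}\{\pm(\omega+Cv)_j\}-1=\theta_g\{\pm\langle U_g,x(v)\rangle-\rho_g\}+o(1). \tag{A.10}$$

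Let $\mathcal P_\infty$ be the set of $v$ supported on $T$ with $|\langle U_g,x(v)\rangle|\le\rho_g$ for all $g$. By (c), it contains $v^s$. By (a), $s^\tau v\le\rho_s$ on $\mathcal P_\infty$, and by (b), equality holds only at $v^s$.

By (A.10), limit points of sequences from $\mathcal P_n$ lie in $\mathcal P_\infty$, and $\alpha v^s\in\mathcal P_n$ eventually for each $\alpha\in(0,1)$. Hence all maximizers of $s^\tau v$ over $\mathcal P_n$ converge uniformly to $v^s$.

Let $v_n$ be a maximizer. By (c) and (A.10), for large $n$ its only active constraints are of the form $(\omega+Cv_n)_j=1$, with $j$ in one of the groups $(s,i)$. Linear programming duality gives a vector $\mu\ge0$, supported on these active indices, with $(C\mu)_T=s_T$.

*Step 4: $\mu$ is a certificate.* If $T=\{i\}$, then $\mu$ is supported on $i$ and $\mu_i\to1$. So $|(C\mu)_j|\le\max(1-\eta,\theta B)+o(1)$ for $j\ne i$.

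Let $k\ge2$, and let $m_i$ be the total mass of $\mu$ on the group $(s,i)$. On these groups $(Cs)_j=\theta k+o(1)$, by (c). Since $s^\tau C\mu=k$, we get $\|\mu\|_1\to1/\theta$, and hence $\|C\mu-\Sigma_p\mu\|_\infty\to0$. It follows that

$$\theta\sum_{i\in T}m_i\langle U_{s,i},x_j\rangle\to s_j,\qquad j\in T.$$

By (a) and (b), $m_i\to1/(k\theta)$ for each $i$. The vectors $f_{s,i}$ therefore cancel in the limit, and

$$\sum_j\mu_jx_j=w_s+\theta\sum_{i\in T}b_{s,i}\sum_{j\in(s,i)}\mu_jh_j+o(1).$$

For an original predictor $j\notin T$, this gives $|(C\mu)_j|\le1-\eta+o(1)$. Uniformly over the new predictors, it gives

$$|(C\mu)_j|\le\theta B\|w_s\|+\theta^2B^2\|\mu\|_1+o(1)\le2\theta B^2+o(1)\le\tfrac12+o(1).$$

So in both cases $\mu$ is a certificate of $s$ for large $n$.

Since $\|v^s\|_\infty\le1$ and $\min_{j\in T}|\beta_j|\ge2\ell$, the vector $\beta-\ell v$ has sign $s$ for every maximizer $v$ in Step 3, once $n$ is large. The vector $\beta-\ell v_n$ gives equality throughout (A.2). Every Dantzig solution must do the same, so it is supported on $T$ and equals $\beta-\ell v$ for some maximizer $v$. Hence $\hat\beta^D=_s\beta$. The argument depends on $\beta$ only through $s$, and $\mathcal S$ is finite. This proves (i).

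*Step 5: the Dantzig conditions.* Suppose that they hold for $s$ and $C$ with some $E$, and define $\mu$ and $v$ as in (A.4). Since $v$ is supported on $T$ and $\|Cv\|_\infty\le1$, we have $\|x(v)\|\le B+o(1)$. So $|(Cv)_j|\le\theta B^2+o(1)<1$ for every new predictor. As $(Cv)_E=\operatorname{sign}(\mu_E)$, the vector $\mu$ vanishes on the new predictors. It is then a sparse certificate of $s$ for the leading block of $C$. This proves (ii). ∎
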